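# A Short Proof of Almost Sure Feasibility and Near Optimality for Window-Averaged Cross-Layer Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Marques, Lopez-Ramos, Giannakis, Ramos, and Caamaño allocate flows, powers, and channels in a fading cellular network by a stochastic dual iteration whose corrections are averaged over a window. Their main result states that the sample averages of this allocation are feasible, and optimal up to a loss proportional to the step size, with probability one. This paper gives a short, self-contained proof under their assumptions: independent and identically distributed fading, bounded updates, and strict feasibility. Earlier analyses of such iterations control the Lagrange multipliers in a separate stage, and that stage is removed here. The noise is measured against the running sum of the multiplier norms, after which a single inequality yields stability, feasibility, and near optimality. For step size $\mu$, window length $L$, and update bound $G$, the loss is at most $\mu LG^2/2$.**

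***Index Terms*—Cross-layer design, dual subgradient methods, martingales, queue stability, stochastic optimization.**

## I. INTRODUCTION

Wireless schedulers are often asked to meet long-term power and rate requirements without knowing the fading distribution. A common solution attaches a price (Lagrange multiplier) to each requirement and corrects the prices after every slot. Since a deployed network sees only one realization of the fading, guarantees are wanted with probability one (w.p.1).

Existing analyses fall into two groups. The first views the prices as stochastic dual iterates. Ribeiro [2] obtained guarantees w.p.1 for corrections without a window, through an analysis that includes a separate supermartingale study of the dual iterates. Bedi and Rajawat obtained almost sure rates after confining the multipliers to a compact set [3], and they bounded the utility in the mean when subgradients are delayed [4].

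The second group views the prices as queues. Neely [5] first bounds third moments of the queues in time average, then deduces that their second moments satisfy Kolmogorov's criterion, and finally applies the martingale strong law. Wei, Yu, and Neely [6] prove exponential tail bounds and then truncate a supermartingale. These works also reach beyond the present setting, to unbounded increments in [5] and to finite-time bounds in [6].

The subject of this paper is Proposition 1 of Marques *et al.* [1], which asserts feasibility and near optimality w.p.1 for window-averaged corrections. The proof in [1] rests on a sketched bound for the multipliers. It is written in the mean and for windows of length one and two, and it refers elsewhere for the passage to probability one. Assuming, as [1] does, independent and identically distributed (i.i.d.) fading, bounded updates, and strict feasibility, we contribute the following.

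1) The proposition is proved w.p.1 for all window lengths and step sizes at once, with an explicit loss.
2) The proof needs no moment or tail bound on the multipliers, no second Lyapunov function, no stopping time, and no strong duality. It uses only the convergence of $L^2$-bounded martingales and Kronecker's lemma.
3) The same inequality gives queue stability. For matched initial conditions, it also shows that the scaled average queue lengths lie near the set of optimal multipliers (cf. [1, Prop. 3]).

Contribution 2 is the source of the simplification. The noise in the usual quadratic drift inequality grows with the multipliers, so dividing its sum by the elapsed time calls for prior control of their size. We divide instead by the running sum of the multiplier norms. Because the multipliers move by bounded steps, the variance criterion then holds on every sample path, whether or not the system is stable. The drift inequality itself shows afterward that this sum grows only linearly.

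Several ingredients are borrowed. The quadratic drift inequality and the use of a strictly feasible point are standard [5], [7], and the comparison across a window extends the case $L=2$ of [1]. Strong laws with a random normalizer go back to Chow [8]. Normalizing by a cumulative signal size that is bounded only at the end is a device from stochastic adaptive control [9]. What we add is the choice of normalizer for this problem and the observation that it makes the separate stability stage unnecessary.

Sections II and III describe the model and the optimization problem. Section IV presents the algorithm and the main result, and Sections V and VI treat the queues and the downlink. Section VII concludes, and all proofs are in the appendices.¹

¹ *Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. Vector inequalities and $[\cdot]^+:=\max\{\cdot,0\}$ act entrywise. $W(z[n])$ is the average of $z[l]$ over $\max\{1,n-L+1\}\le l\le n$. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ along a fixed sample path.

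## II. MODELING PRELIMINARIES

The model is the uplink of [1], in which $M$ users share $K$ orthogonal channels with random gain vector $\mathbf h$. User $m$ occupies a fraction $w_m^k(\mathbf h)$ of channel $k$ and loads power $p_m^k(\mathbf h)$ on it, subject to

$$w_m^k(\mathbf h)\ge0,\qquad \sum_m w_m^k(\mathbf h)\le1,\qquad 0\le p_m^k(\mathbf h)\le\check p^k. \tag{1}$$

Power $p$ supports the rate $C_m^k(\mathbf h,p)\ge0$, which is continuous and increasing in $p$ and has finite mean. The total power and rate of user $m$ are

$$p_m(\mathbf h):=\sum_k w_m^k(\mathbf h)p_m^k(\mathbf h),\qquad r_m(\mathbf h):=\sum_k w_m^k(\mathbf h)C_m^k(\mathbf h,p_m^k(\mathbf h)).$$

Flow control selects a mean arrival rate $\bar a_m$ from a set $\mathcal A_m$, which is either $[0,\infty)$ or a bounded interval $[0,A_m]$. This rate earns the utility $U_m(\bar a_m)$. The function $U_m:[0,\infty)\to[-\infty,\infty)$ is continuous, increasing, concave, and finite on $(0,\infty)$. Utilities with $U_m(0)=-\infty$ are therefore allowed.

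Let $a_m[n]\ge0$, $r_m[n]$, and $p_m[n]$ be the arrivals, rate, and power realized in slot $n$. The queue of user $m$ starts from $q_m[1]\ge0$ and evolves as

$$q_m[n+1]=\big[q_m[n]+a_m[n]-r_m[n]\big]^+. \tag{2}$$

## III. PROBLEM FORMULATION

A policy $\mathbf x$ consists of rates $\bar a_m\in\mathcal A_m$ and measurable functions $w_m^k,p_m^k$ that obey (1). Its utility is $U(\mathbf x):=\sum_mU_m(\bar a_m)$. Given power budgets $\check p_m$ and minimum rates $\check a_m\ge0$, its $3M$ constraint slacks form the vector

$$\mathbf g(\mathbf x):=\big(\check p_m-\mathbb E[p_m(\mathbf h)],\ \ \mathbb E[r_m(\mathbf h)]-\bar a_m,\ \ \bar a_m-\check a_m\big)_{m=1}^M. \tag{3}$$

The benchmark is problem (6) of [1], namely

$$\mathrm P^*:=\sup\{U(\mathbf x):\ \mathbf g(\mathbf x)\ge\mathbf 0\}. \tag{4}$$

With multipliers $\boldsymbol\lambda=(\pi_m,\rho_m,\alpha_m)_{m=1}^M\ge\mathbf 0$ ordered as in (3), the dual function is

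$$D(\boldsymbol\lambda):=\sup_{\mathbf x}\big\{U(\mathbf x)+\boldsymbol\lambda^T\mathbf g(\mathbf x)\big\}. \tag{5}$$

Problem (4) is *strictly feasible* if $\mathbf g(\mathbf x^\circ)\ge\epsilon\mathbf 1$ for some policy $\mathbf x^\circ$ and some $\epsilon>0$. All rates of $\mathbf x^\circ$ are then positive, so $U(\mathbf x^\circ)$ is finite. Substituting feasible policies, and then $\mathbf x^\circ$, into (5) gives

$$D(\boldsymbol\lambda)\ge\mathrm P^*,\qquad D(\boldsymbol\lambda)\ge U(\mathbf x^\circ)+\epsilon\|\boldsymbol\lambda\|\qquad\forall\boldsymbol\lambda\ge\mathbf 0. \tag{6}$$

## IV. STOCHASTIC CROSS-LAYER ALLOCATION

### A. Allocation for Given Multipliers

For a given $\boldsymbol\lambda$, the policy $\mathbf x^*(\boldsymbol\lambda)$ sets

$$\bar a_m^*(\boldsymbol\lambda)\in\arg\max_{a\in\mathcal A_m}\{U_m(a)-(\rho_m-\alpha_m)a\}, \tag{7a}$$

$$p_m^{k*}(\mathbf h,\boldsymbol\lambda)\in\arg\max_{0\le p\le\check p^k}\{\rho_mC_m^k(\mathbf h,p)-\pi_mp\}. \tag{7b}$$

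It assigns all of channel $k$ to a user for whom the maximum in (7b) is largest. Ties are resolved by any fixed measurable rule. For differentiable, strictly concave $U_m$ and $C_m^k$, these rules are the closed forms (7)–(10) of [1], with $\bar a_m^*$ clipped at $A_m$ when a cap is present. Appendix A verifies that $\mathbf x^*(\boldsymbol\lambda)$ attains the supremum in (5).

### B. Estimating the Multipliers

Fix a step size $\mu>0$, a window length $L\ge1$, and an initial vector $\boldsymbol\lambda[1]\ge\mathbf 0$. In slot $n$, the system applies $\mathbf x^*(\boldsymbol\lambda[n])$ to the current channel $\mathbf h[n]$ and records the realized slacks

$$\boldsymbol\partial[n]:=\big(\check p_m-p_m[n],\ \ r_m[n]-a_m[n],\ \ a_m[n]-\check a_m\big)_{m=1}^M. \tag{8}$$

The updates (11)–(13) of [1] then read

$$\boldsymbol\lambda[n+1]=\big[\boldsymbol\lambda[n]-\mu W(\boldsymbol\partial[n])\big]^+. \tag{9}$$

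Let $\mathcal F_n$ be the history through slot $n$, so that $\boldsymbol\lambda[n]$ is $\mathcal F_{n-1}$-measurable. We make three assumptions.

- **(A1)** The vector $\mathbf h[n]$ is distributed as $\mathbf h$ and is independent of $\mathcal F_{n-1}$. The arrivals satisfy $\mathbb E[a_m[n]\mid\mathcal F_{n-1}]=\bar a_m^*(\boldsymbol\lambda[n])$.
- **(A2)** The iteration is well defined, and $\|\boldsymbol\partial[n]\|\le G$ for all $n$, where the constant $G>0$ does not depend on $\mu$.
- **(A3)** Problem (4) is strictly feasible.

All three come from [1]. (A1) is its fading and arrival model, and (A2) is its boundedness hypothesis. (A3) is assumed in its Lemma 1, on which both parts of its proof depend.

**Proposition 1:** *Under (A1)–(A3), let $\delta:=\mu LG^2/2$. The following statements hold w.p.1.*

*i) For every user $m$,*

$$\liminf_{n\to\infty}\frac1n\sum_{l=1}^n\big(r_m[l]-a_m[l]\big)\ge0,\qquad \liminf_{n\to\infty}\frac1n\sum_{l=1}^na_m[l]\ge\check a_m, \tag{10a}$$

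$$\limsup_{n\to\infty}\frac1n\sum_{l=1}^np_m[l]\le\check p_m. \tag{10b}$$

*Moreover, any violation of these constraints by the averages over $n$ slots is $O(n^{-1/2})$.*

*ii) The realized arrivals satisfy*

$$\liminf_{n\to\infty}\sum_mU_m\Big(\frac1n\sum_{l=1}^na_m[l]\Big)\ge\mathrm P^*-\delta. \tag{11}$$

This is [1, Prop. 1], with the loss $\delta_{\mathbf P}(\mu)$ made explicit. The step size need not be small, and the multipliers are not confined to a bounded set. The proof is in Appendix B.

## V. QUEUE STABILITY

Let $\Lambda^*$ be the set of optimal multipliers, that is, the minimizers of $D$ over $\boldsymbol\lambda\ge\mathbf 0$. Let $\mathcal R_m^*$ be the set of their $\rho_m$ entries. Write $\bar q_m[n]:=n^{-1}\sum_{l\le n}q_m[l]$, and let $\Delta_m:=|\rho_m[1]-\mu q_m[1]|$ be the initial mismatch.

**Proposition 2:** *Under (A1)–(A3), $\Lambda^*$ is nonempty and compact, and*

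$$|\rho_m[n]-\mu q_m[n]|\le\Delta_m+4\mu(L-1)G\qquad\forall n. \tag{12}$$

*Furthermore, there is a finite deterministic $\delta_q(\mu)$, which tends to zero as $\mu\to0$ with $L$ fixed, such that*

$$\limsup_{n\to\infty}\ \operatorname{dist}\big(\mu\bar q_m[n],\mathcal R_m^*\big)\le\Delta_m+\delta_q(\mu)\quad\text{w.p.1}. \tag{13}$$

In particular, the average queue lengths stay bounded w.p.1 for any initialization. If $\Delta_m=0$ and the optimal $\rho_m^*$ is unique, (13) is the conclusion of [1, Prop. 3]. That statement leaves uniqueness and the offset between multipliers and queues implicit. Unlike the argument in [1], ours allows the queues to empty infinitely often.

## VI. DOWNLINK SETUP

In the downlink, the $M$ power slacks in (3) and (8) are replaced by one slack for the total power, and all $\pi_m$ are replaced by one multiplier $\pi$. The Lagrangian separates as in Appendix A, and Appendix B does not depend on the number of power constraints. Both propositions therefore hold for the downlink under (A1)–(A3).

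## VII. CONCLUSION

Under i.i.d. fading, bounded updates, and strict feasibility, the guarantees of [1] follow from one drift inequality and an elementary strong law. Normalizing the noise by the accumulated size of the multipliers turns their stability into a consequence of that inequality, so it need not be proved beforehand.

## APPENDIX A
## MAXIMIZATION OF THE LAGRANGIAN

By (3), the quantity $U(\mathbf x)+\boldsymbol\lambda^T\mathbf g(\mathbf x)$ equals

$$\sum_m\big[U_m(\bar a_m)-(\rho_m-\alpha_m)\bar a_m\big]+\mathbb E\sum_{k,m}w_m^k\big[\rho_mC_m^k(\mathbf h,p_m^k)-\pi_mp_m^k\big]+\sum_m(\pi_m\check p_m-\alpha_m\check a_m).$$

Rules (7a) and (7b) maximize the two brackets. The maximum in (7b) is nonnegative because $p=0$ is allowed. Under (1), it is therefore optimal to give each channel to a user with the largest maximum. Hence $\mathbf x^*(\boldsymbol\lambda)$ attains $D(\boldsymbol\lambda)$.

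## APPENDIX B
## CONVERGENCE AND OPTIMALITY OF THE STOCHASTIC SCHEME

We use two textbook results [10, Secs. 12.1 and 12.7].

- A series of martingale differences with summable second moments converges w.p.1.
- *Kronecker's lemma:* if $0<S[n]\uparrow\infty$ and $\sum_nd[n]/S[n]$ converges, then $\sum_{l\le n}d[l]=o(S[n])$.

We also use the fact that a window changes a sum only through its end terms. If $|z[l]|\le Z$ for $l\le n$, then

$$\Big|\sum_{l=1}^nW(z[l])-\sum_{l=1}^nz[l]\Big|\le2(L-1)Z. \tag{14}$$

This is clear for $n<L$. For $n\ge L$, the first $L-1$ windows contribute at most $(L-1)Z$ in absolute value. The others add up to the average of the $L$ sums $\sum_{l=L-j}^{n-j}z[l]$, $0\le j<L$, each of which omits $L-1$ terms of $\sum_{l\le n}z[l]$.

**Lemma 1:** *Let $c$ and $\kappa$ be constants. Let $b[n]\ge1$ be $\mathcal F_{n-1}$-measurable, with $b[n]-b[n-1]\le c$ for $n\ge1$ and $b[0]:=0$. Set $S[n]:=\sum_{l\le n}b[l]$. Let $d[n]$ be martingale differences with respect to $\mathcal F_n$ such that $|d[n]|\le\kappa b[n]$. Then*

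$$b[n]^2\le2cS[n]\quad\forall n,\qquad\text{and}\qquad\sum_{l=1}^nd[l]=o(S[n])\quad\text{w.p.1}.$$

*Proof:* Summing $b[n]^2-b[n-1]^2\le2b[n](b[n]-b[n-1])\le2c\,b[n]$ gives the first claim. Consequently, on every path,

$$\sum_{n\ge2}\frac{b[n]^2}{S[n]^2}\le\sqrt{2c}\sum_{n\ge2}\frac{S[n]-S[n-1]}{S[n]^{3/2}}\le\sqrt{2c}\int_1^\infty t^{-3/2}\,dt=2\sqrt{2c}.$$

Since $S[n]$ is $\mathcal F_{n-1}$-measurable, the ratios $d[n]/S[n]$ are martingale differences. Their second moments are summable by the last display, so their series converges w.p.1. As $S[n]\ge n$, Kronecker's lemma gives the second claim. ∎

### Proof of Proposition 1

Write $u[n]:=U(\mathbf x^*(\boldsymbol\lambda[n]))$ and $\mathbf g[n]:=\mathbf g(\mathbf x^*(\boldsymbol\lambda[n]))$. By (A1) and Appendix A,

$$\mathbb E[\boldsymbol\partial[n]\mid\mathcal F_{n-1}]=\mathbf g[n],\qquad \boldsymbol\lambda^T[n]\mathbf g[n]=D(\boldsymbol\lambda[n])-u[n]. \tag{15}$$

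By (A2), the arrivals and their conditional means are at most $\check a_m+G$. Hence $u[n]\le\bar U:=\sum_mU_m(\check a_m+G)$, and $u[n]$ is finite by (6).

The projection in (9) is nonexpansive, so $\|\boldsymbol\lambda[n+1]-\boldsymbol\lambda[n]\|\le\mu G$. Lemma 1 therefore applies to

$$b[n]:=1+\|\boldsymbol\lambda[n]\|,\qquad d[n]:=\boldsymbol\lambda^T[n]\big(\boldsymbol\partial[n]-\mathbf g[n]\big),$$

with $c=\max\{\mu G,b[1]\}$ and $\kappa=2G$. From now on, $S[n]$ is the sum of these weights. Applied entrywise with unit weights, the lemma also gives

$$\sum_{l=1}^n\big(\boldsymbol\partial[l]-\mathbf g[l]\big)=o(n)\quad\text{w.p.1}. \tag{16}$$

Fix a sample path on which both applications hold. The remainder of the proof is deterministic.

*Step 1 (drift).* Let $z[n]:=\boldsymbol\lambda^T[n]\boldsymbol\partial[n]$. A term of age $j$ in the window satisfies $z[n-j]\le\boldsymbol\lambda^T[n]\boldsymbol\partial[n-j]+j\mu G^2$, and the mean age is at most $(L-1)/2$. Also, (9) gives

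$$\|\boldsymbol\lambda[n+1]\|^2\le\|\boldsymbol\lambda[n]\|^2-2\mu\boldsymbol\lambda^T[n]W(\boldsymbol\partial[n])+\mu^2G^2.$$

Combining these facts yields

$$W(z[n])\le\boldsymbol\lambda^T[n]W(\boldsymbol\partial[n])+\frac{\mu(L-1)G^2}{2}\le\frac{\|\boldsymbol\lambda[n]\|^2-\|\boldsymbol\lambda[n+1]\|^2}{2\mu}+\delta.$$

Sum this over the first $n$ slots. By Lemma 1, $|z[l]|\le G\sqrt{2cS[n]}$ for $l\le n$, so (14) removes the window at a cost of $o(S[n])$. By (15), $z[l]=D(\boldsymbol\lambda[l])-u[l]+d[l]$, and the $d[l]$ sum to $o(S[n])$. Thus

$$\frac{\|\boldsymbol\lambda[n+1]\|^2}{2\mu}+\sum_{l=1}^n\big(D(\boldsymbol\lambda[l])-u[l]\big)\le n\delta+o(S[n]). \tag{17}$$

*Step 2 (stability).* By (6), each summand in (17) is at least $\epsilon b[l]-C$, where $C:=\bar U-U(\mathbf x^\circ)+\epsilon$. Hence $\epsilon S[n]\le(\delta+C)n+o(S[n])$, which forces $S[n]=O(n)$. Lemma 1 and (17) now give

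$$\|\boldsymbol\lambda[n]\|=O(\sqrt n),\qquad\sum_{l=1}^n\big(D(\boldsymbol\lambda[l])-u[l]\big)\le n\delta+o(n). \tag{18}$$

*Step 3 (feasibility).* By (9), $\boldsymbol\lambda[n+1]\ge\boldsymbol\lambda[1]-\mu\sum_{l\le n}W(\boldsymbol\partial[l])$. Together with (14), this gives

$$\sum_{l=1}^n\boldsymbol\partial[l]\ge-\frac{\boldsymbol\lambda[n+1]}{\mu}-2(L-1)G\,\mathbf 1. \tag{19}$$

The right side is $O(\sqrt n)$ by (18). Dividing by $n$ and recalling (8) proves i).

*Step 4 (optimality).* Let $\hat a_m[n]$ and $\tilde a_m[n]$ be the averages over $l\le n$ of $a_m[l]$ and $\bar a_m^*(\boldsymbol\lambda[l])$, respectively. Concavity, (18), and $D\ge\mathrm P^*$ yield

$$\sum_mU_m(\tilde a_m[n])\ge\frac1n\sum_{l=1}^nu[l]\ge\mathrm P^*-\delta-o(1).$$

Choose a subsequence along which $\sum_mU_m(\hat a_m[n])$ tends to its limit inferior and every bounded sequence $\hat a_m[n]$ converges. By (16), $\tilde a_m[n]$ has the same limit as $\hat a_m[n]$. Continuity of the $U_m$ then proves ii). ∎

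*Remark 1:* The limits in (10) need only $\mathrm P^*>-\infty$ in place of (A3). In that case, (17) still holds and its summands are at least $\mathrm P^*-\bar U$. Since $S[n]\le cn^2$, it follows that $\|\boldsymbol\lambda[n]\|=o(n)$, which suffices in (19).

*Remark 2:* If an entry of $\boldsymbol\lambda[n]$ is positive for all large $n$, the projection eventually stops acting on it. That entry of (19) is then an equality up to a bounded term, so the corresponding constraint is asymptotically tight, as noted in [1].

### Proof of Proposition 2

We first prove (12) by the continuity argument for queues used by Valls and Leith [11]. By induction, a recursion $y[n+1]=[y[n]+v[n]]^+$ has the solution

$$y[n+1]=\max\Big\{y[1]+\sum_{l=1}^nv[l],\ \max_{1\le j\le n}\sum_{l=j+1}^nv[l]\Big\}.$$

The sequences $\mu q_m$ and $\rho_m$ obey this recursion with inputs $\mu(a_m[n]-r_m[n])$ and $\mu W(a_m[n]-r_m[n])$, respectively. By (14), the sums of these inputs over any interval differ by at most $4\mu(L-1)G$. This proves (12).

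Next, $D$ is a supremum of affine functions, so it is convex and lower semicontinuous. It is finite at $\boldsymbol\lambda[1]$ and coercive by (6). It therefore has a finite minimum $D^*$, and the sets

$$\Lambda(t):=\{\boldsymbol\lambda\ge\mathbf 0:D(\boldsymbol\lambda)\le D^*+t\},\qquad t\ge0,$$

are compact and decrease to $\Lambda^*$ as $t\downarrow0$. By compactness, $e(t):=\max_{\boldsymbol\lambda\in\Lambda(t)}\operatorname{dist}(\boldsymbol\lambda,\Lambda^*)$ is finite and tends to zero as $t\downarrow 0$.

Take $\boldsymbol\lambda^*\in\Lambda^*$. By (5), $D^*\ge u[l]+\boldsymbol\lambda^{*T}\mathbf g[l]$, so

$$\sum_{l=1}^n\big(D(\boldsymbol\lambda[l])-D^*\big)\le\sum_{l=1}^n\big(D(\boldsymbol\lambda[l])-u[l]\big)-\boldsymbol\lambda^{*T}\sum_{l=1}^n\mathbf g[l]\le n\delta+o(n).$$

The last step uses (16), (18), and (19). By convexity, $n^{-1}\sum_{l\le n}\boldsymbol\lambda[l]$ belongs to $\Lambda(2\delta)$ for all large $n$. Averaging (12) now proves (13) with $\delta_q(\mu):=e(\mu LG^2)+4\mu(L-1)G$. ∎
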